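# Mind the Exponent: A Two-Thirds Law for Sharpness-Aware Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware samplers for flow matching place Euler steps with density proportional to a power $\gamma$ of the mean trajectory acceleration. Local error analysis recommends $\gamma=1/2$. We ask which power is best when a schedule is judged by the Wasserstein error of its samples, relative to the best grid with the same budget. The answer is $\gamma=2/3$, and we justify it through three principles. Geometrically, it is the only exponent for which the sampler commutes with rescaling the data, and it is exactly optimal for isotropic Gaussians. In the minimax sense, on a class that contains all Gaussians and products of Gaussian mixtures in dimension $d$, it loses a factor $\Theta(d^{1/6})$, while the square root loses $\Theta(d)$. No monotone function of the acceleration improves on $d^{1/6}$. Finally, multiplying the two-thirds density by the cube root of the noise level matches the best grid up to a dimension-free constant once the budget exceeds $\log d$.

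## 1 Introduction

Flow matching models [2, 3] generate a sample by solving an ODE, usually with a few Euler steps, and the placement of those steps matters. Gupta, Lim, Yu and Erichson [1] choose it from the *sharpness profile* $\bar a(t)$, the mean norm of the acceleration along sampling trajectories. Their sampler, SharpEuler, uses the quantiles of a density proportional to $\bar a^\gamma$.

The exponent is the method's main design choice. The value $1/2$ minimizes the sum of local errors, but that sum is only a proxy. It ignores how an error is stretched by the remaining steps, and it adds errors linearly even when they are orthogonal. The experiments in [1] also disagree about $\gamma$: the value $1/2$ gives the best Wasserstein distance, while $1$ gives the best coverage. This suggests a question:

> *Measured against the best possible grid, which function of the sharpness should set the step density, and how much must it lose?*

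We answer it for the actual sampling error and for every budget.

**Contributions.**

- We show that $\gamma=2/3$ is the only exponent that makes SharpEuler independent of the units of the data. This holds for learned as well as exact fields (Proposition 1).
- We determine, up to constants, the worst-case loss of every exponent on targets with independent components. The exponent $2/3$ is minimax among all monotone rules, with loss $\Theta(d^{1/6})$ (Theorem 3). The same factor governs strongly log-concave targets with arbitrary dependence (Theorem 4).
- We remove this loss with an explicit time weight that needs no further calibration (Theorem 5). We also identify regimes in which $\gamma=1/2$ and $\gamma=1$ are nearly optimal (Proposition 6).

Related work is discussed in App. A, and all proofs are in App. B.

## 2 Background and Problem Setup

Let $X\sim\mu$ and $Z\sim\mathcal N(0,I_d)$ be independent, and put $X_t=(1-t)Z+tX$. The exact velocity field is $u(x,t)=\mathbb E[X-Z\mid X_t=x]$. The solution of $\dot x=u(x,t)$ with $x(0)=z\sim\mathcal N(0,I_d)$ has the law of $X_t$ at time $t$. The sharpness profile and the noise level are
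$$\bar a(t)=\mathbb E\|\ddot x(t)\|,\qquad \sigma(t)=\frac{1-t}{t}.$$

A grid $\mathcal T$ with budget $B$ is a sequence $0=t_0<\dots<t_B=1$. Euler's method starts at $x_0=z$ and sets $x_{k+1}=x_k+(t_{k+1}-t_k)u(x_k,t_k)$. With $\mu_{\mathcal T}$ the law of $x_B$, define
$$\mathrm{Err}(\mathcal T)=W_2(\mu_{\mathcal T},\mu),\qquad \mathrm{Opt}_B=\inf_{\mathcal T}\mathrm{Err}(\mathcal T),$$
where the infimum is over grids with budget $B$. The *whitened* quantities $\mathrm{Err}^{\rm w}$ and $\mathrm{Opt}^{\rm w}_B$ are defined after multiplying both laws by $\mathrm{Cov}(\mu)^{-1/2}$.

The *quantile grid* of a density $\rho$ gives each cell mass $1/B$. A *profile rule* is a nondecreasing $F:(0,\infty)\to(0,\infty)$. Its grid $\mathcal T_B^F$ is the quantile grid of $\rho\propto F(\bar a)$. The power laws of [1], with or without their numerical floor, are profile rules.

Let $\mathcal C(d,R)$ be the class of laws of
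$$m+O\big(\lambda_1(U_1+G_1),\dots,\lambda_d(U_d+G_d)\big).$$
Here $m\in\mathbb R^d$, the matrix $O$ is orthogonal, and the *scales* $\lambda_i>0$ are arbitrary. All the $U_i$ and $G_i$ are independent, with $|U_i|\le R$ and $G_i\sim\mathcal N(0,1)$. The class contains every nondegenerate Gaussian. For large enough $R$ it also contains rotated grids with exponentially many modes.

**Problem setup.** Find the profile rule that minimizes
$$\mathrm{Ratio}(F)=\sup_{\mu\in\mathcal C(d,R)}\ \sup_{B\ge1}\ \frac{\mathrm{Err}(\mathcal T^F_B)}{\mathrm{Opt}_B}.$$
Constants in $\lesssim$, $\asymp$ and $\Theta$ depend only on $R$ and $\gamma$.

## 3 The Two-Thirds Rule: A Scale-Free Sampler

**Offline stage.** Calibrate $\bar a$ as in [1], and form one of the densities
$$\rho_0\propto\bar a^{2/3},\qquad \rho_+\propto\bar a^{2/3}\sigma^{1/3},\qquad \rho_-\propto\bar a^{2/3}\sigma^{-1/3}.$$
The first is SharpEuler with $\gamma=2/3$. The second is designed for $W_2$ and the third for whitened $W_2$. Neither weighted density is a profile rule, since each depends explicitly on time. None of the three needs a covariance estimate or a Jacobian.

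**Online stage.** Run Euler's method on the quantile grid, at a cost of $B$ evaluations.

Our analysis uses the population profile, without smoothing.

## 4 Why Two-Thirds: Three Justifying Principles

### 4.1 Geometric principle: one exponent ignores the units of the data

> *Principle I: The measure $\bar a^{2/3}\,dt$ is preserved, up to a constant, when the data are rescaled.*

For $c>0$, let $n(t)=1-t+ct$ and $\tau(t)=ct/n(t)$. Given any $C^1$ field $u$, define
$$u^c(x,t)=\frac{c-1}{n(t)}\,x+\frac{c}{n(t)}\,u\Big(\frac{x}{n(t)},\tau(t)\Big).$$
If $u$ is the exact field of $X$, then $u^c$ is the exact field of $cX$. The map $\tau$ is the usual timestep shift [5].

**Proposition 1 (Invariance selects two-thirds).** *Let $c\ne1$. Suppose that $\bar a>0$ on $(0,1)$ and that $\bar a^\gamma$ is integrable. Then $\tau$ maps the exponent-$\gamma$ grid of $u^c$ onto that of $u$ for every $B$ if and only if $\gamma=2/3$. In that case the samples of $u^c$ are exactly $c$ times those of $u$, seed by seed.*

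**Proposition 2 (Exact optimality at one scale).** *For $\mu=\mathcal N(m,\lambda^2I_d)$, the exponent $2/3$ attains $\mathrm{Opt}_B$ for every $B$. For any other exponent, $r_\gamma(\lambda)=\lim_{B\to\infty}\mathrm{Err}/\mathrm{Opt}_B$ exceeds $1$. Moreover,*
$$\lim_{\lambda\to0}r_\gamma(\lambda)=\frac{\tan x}{x},\qquad x=\frac\pi2(3\gamma-2),$$
*when $1/3<\gamma<1$, and this limit is infinite otherwise.*

The optimal grid for this target is due to [4]. The new point is that the two-thirds rule finds it. At $\gamma=1/2$ the limit above is $4/\pi$.

### 4.2 Minimax principle: no monotone rule does better

> *Principle II: Every profile rule loses a factor of order $d^{1/6}$ on some Gaussian. The two-thirds rule loses no more on $\mathcal C(d,R)$.*

**Theorem 3 (The price of each rule).** *Let $d\ge2$ and $R\ge0$.*

*(a) Every profile rule, even one that depends on $d$, has $\mathrm{Ratio}(F)\ge c_0\,d^{1/6}$ for a universal $c_0>0$.*

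*(b) For $F(a)=a^\gamma$, the ratio is as follows.*

| Exponent | $\mathrm{Ratio}(F)$ |
|---|---|
| $0\le\gamma<1/2$ | $\infty$ |
| $\gamma=1/2$ | $\Theta(d)$ |
| $1/2<\gamma<2/3$ | $\Theta(d^{(1-\gamma)/2})$ |
| $\gamma=2/3$ | $\Theta(d^{1/6})$ |
| $2/3<\gamma<1$ | $\Theta(d^{\gamma-1/2})$ |
| $\gamma\ge1$ | $\infty$ |

The $\Theta(d)$ example has a very spread-out spectrum. However, the square root already loses $d^{1/4}$ on the spiked covariance $\mathrm{diag}(d-1,1,\dots,1)$.

The next result drops independence. Let $a_p(t)=(\mathbb E\|\ddot x(t)\|^p)^{1/p}$, so that $a_1=\bar a$.

**Theorem 4 (Dependent coordinates).** *Let $\mu$ have density $e^{-V}$, where $V:\mathbb R^d\to(-\infty,\infty]$ and $V-\|\cdot\|^2/(2L^2)$ is convex. Let $T=\operatorname{tr}\mathrm{Cov}(\mu)$ and $p\in\{1,2\}$. For every $B$, the quantile grid of $a_p^{2/3}$ satisfies*
$$W_p(\mu_{\mathcal T},\mu)\le C\,\frac{d^{1/6}(TL)^{1/3}}{B}$$
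*with $C$ universal. For no nondecreasing positive function of $a_p$ can $d^{1/6}$ be replaced by a factor of smaller order.*

The case $p=1$ uses the profile and the metric of [1]. It needs no Euler stability assumption and no smoothness of the density.

### 4.3 Oracle principle: a time weight removes the dimension

> *Principle III: Together with the noise level, the sharpness profile determines a grid that is optimal up to a constant.*

Let $m_j$ be the number of scales $\lambda_i$ in the octave $[2^j,2^{j+1})$, and set $Q=\sum_j(m_j4^j)^{1/3}$.

**Theorem 5 (Instance optimality).** *For every $\mu\in\mathcal C(d,R)$ and every $B$, the quantile grid of $\rho_+$ satisfies*
$$\mathrm{Err}\lesssim\frac{Q^{3/2}}{B}\lesssim\Big(1+\frac{\log d}{B}\Big)\mathrm{Opt}_B .$$
*If $k$ octaves are occupied, the quantile grid of $\rho_-$ satisfies $\mathrm{Err}^{\rm w}\lesssim(1+k/B)\,\mathrm{Opt}^{\rm w}_B$.*

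Thus the obstruction in Theorem 3(a) comes from ignoring the time at which a sharpness value occurs.

## 5 Relation to the Reported Experiments

We ran no experiments. The synthetic targets in [1] have thin features, so we examine the case in which no scale exceeds that of the source noise.

**Proposition 6 (Thin targets).** *Let $d\ge2$, and restrict $\mathcal C(d,R)$ to scales in $[\lambda_{\min},1]$.*

*(a) In $W_2$, the exponent $1/2$ loses at most $O(\log d)$. If $\lambda_{\min}\le d^{-1/2}$, the exponent $\gamma$ loses $\Omega(d^{|\gamma-1/2|})$ on some target.*

*(b) In whitened $W_2$, the exponent $1$ loses at most $O(\log^2(2/\lambda_{\min}))$. For $d=2$, the exponent $\gamma$ loses $\Omega(\lambda_{\min}^{-|\gamma-1|})$ on some target.*

So on thin data, an absolute metric selects $\gamma=1/2$ and a scale-free metric selects $\gamma=1$. This parallels Table 1 of [1], where these two exponents win on $W_2^2$ and on Coverage respectively. Coverage is not whitened $W_2$, so the parallel is an interpretation and not a theorem.

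## 6 Conclusion

We asked which function of the sharpness should set the step density. When the scales of the data are unknown, it is the two-thirds power. That power is invariant under a change of units, exact for isotropic Gaussians, and minimax among monotone rules. On targets with independent components, its remaining loss of $d^{1/6}$ disappears under a fixed time weight.

## Appendix A Related Work

**Schedules from local errors.** Equidistribution of an error indicator is classical [16]. The square-root rule of [1] is optimal for a local-error proxy. Obzherin and Khrulkov [6] weight the local residual by a propagation factor and keep the exponent $1/2$ for Euler. They show that omitting propagation can cost an unbounded factor. Their optimality statements concern a surrogate objective.

**Gaussian analyses and convergence rates.** The equal-angle grid for isotropic Gaussians appears in [4]. Hurault et al. [7] expand the terminal error to leading order and tune schedules to the covariance spectrum. Other Gaussian analyses treat noise schedules [8], interpolants [9, 10] and sharp Wasserstein bounds [11]. Rates beyond Gaussians follow from Lipschitz regularity in [12]. The conditional-moment formula for the acceleration used in App. B.4 appears in [13].

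**Invariance.** Scale-time transformations of flows are known [14, 15]. The exponent $2/3$ is also classical in geometry. A second derivative maps projective densities of weight $-1/2$ to densities of weight $3/2$ [18], and affine arclength governs polygonal approximation in area [17].

**Positioning.** To our knowledge, earlier work neither identifies the two-thirds rule for sharpness profiles nor determines the loss of a profile rule against the best grid. Our comparison uses the terminal error and holds at finite budgets.

**Limitations.** Apart from Proposition 1, the results concern exact fields. Calibration error is not treated, and the constants deteriorate rapidly with $R$. Instance-wise comparison with $\mathrm{Opt}_B$ is proved only on $\mathcal C(d,R)$. The minimax statement ranges over all scales, and Proposition 6 shows that prior knowledge of the scales can favor another exponent.

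## Appendix B Theoretical Justifications and Results

### B.1 The error of an arbitrary grid

**Angle coordinates.** For $\lambda>0$, define $\varphi=\varphi_\lambda(t)>0$ and $\theta=\theta_\lambda(t)\in[0,\pi/2]$ by
$$\varphi\cos\theta=1-t,\qquad \varphi\sin\theta=\lambda t.$$
Then $\dot\theta=\lambda/\varphi^2$ and $\sigma=\lambda\cot\theta$. Put
$$b_\lambda=\frac{\lambda^2}{\varphi^3}=\frac{\lambda^2(1+\sigma)^3}{(\lambda^2+\sigma^2)^{3/2}},\qquad\text{so that}\qquad b_\lambda^{2/3}\,dt=\lambda^{1/3}\,d\theta. \tag{1}$$

Write $\xi=x/\varphi$, and let $\hat Z$ and $\hat X$ be the conditional means of $Z$ and $X$ given $X_t=x$. Set $f(\xi,\theta)=\lambda^{-1}\hat X\cos\theta-\hat Z\sin\theta$. Since $x=(1-t)\hat Z+t\hat X$, an Euler step to time $t'$ gives $(1-t')\hat Z+t'\hat X$. Hence, with $\Delta_k=\theta_{k+1}-\theta_k$,
$$\xi_{k+1}=\xi_k\cos\Delta_k+f(\xi_k,\theta_k)\sin\Delta_k. \tag{2}$$

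Exact trajectories solve $\xi'=f(\xi,\theta)$, where primes denote $d/d\theta$. The identities $\ddot\varphi=\varphi\dot\theta^2$ and $2\dot\varphi\dot\theta+\varphi\ddot\theta=0$ give
$$\ddot x=b_\lambda\,g,\qquad g=\xi''+\xi .$$
By variation of constants, an exact trajectory satisfies (2) with the additional term
$$\ell_k=\int_{\theta_k}^{\theta_{k+1}}\sin(\theta_{k+1}-\theta)\,g(\theta)\,d\theta. \tag{3}$$
Let $e_k=\xi(\theta_k)-\xi_k$. Then $e_0=0$, and the terminal error is $\lambda e_B$.

For a grid, define $S_\lambda=\sum_k\big(\theta_\lambda(t_{k+1})-\theta_\lambda(t_k)\big)^2$.

**Lemma 7.** *For $\mu\in\mathcal C(d,R)$ and every grid,*
$$\mathrm{Err}^2\asymp\sum_i\lambda_i^2S_{\lambda_i}^2,\qquad (\mathrm{Err}^{\rm w})^2\asymp\sum_iS_{\lambda_i}^2,\qquad a_1\asymp a_2\asymp\Big(\sum_ib_{\lambda_i}^2\Big)^{1/2}.$$
*For a Gaussian coordinate with $U_i=0$, we have $\xi_B=z\prod_k\cos\Delta_k$ and $1-\prod_k\cos\Delta_k\asymp S_{\lambda_i}$.*

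*Proof.* The flow and the Euler scheme commute with $x\mapsto tm+Ox$, so take $m=0$ and $O=I$. The field then decouples. Consider one coordinate $X=\lambda(U+G)$.

We have $X_t/\varphi=U\sin\theta+G'$, where $G'=Z\cos\theta+G\sin\theta$ is standard normal and independent of $U$. Let $M$ and $v\le R^2$ be the conditional mean and variance of $U$ given $X_t=\varphi\xi$. Gaussian conditioning gives
$$\hat Z=\cos\theta\,(\xi-M\sin\theta),\qquad \hat X/\lambda=M+\sin\theta\,(\xi-M\sin\theta).$$
Therefore $f=M\cos\theta$.

The posterior of $U$ is its prior tilted by $\exp(\xi U\sin\theta-\tfrac12U^2\sin^2\theta)$. Differentiating the tilt gives
$$\partial_\xi M=v\sin\theta,\qquad \partial_\theta M=\cos\theta\,\big(\xi v-\sin\theta\,\mathrm{Cov}(U,U^2)\big),$$
with the covariance taken under the posterior. It follows that $0\le\partial_\xi f\le R^2/2$ and
$$g=\xi+\partial_\theta f+f\,\partial_\xi f=(1+v\cos^2\theta)\,\xi+\eta,\qquad|\eta|\le R+2R^3 .$$
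Also $|\xi(\theta)-z|\le R$, because $|f|\le R\cos\theta$. Consequently, for all $\theta$,
$$|g|\lesssim1+|z|,\qquad\text{and}\qquad g\ge1\ \text{ whenever }z\ge z_0:=1+2R+2R^3. \tag{4}$$

By the mean value theorem, $e_{k+1}=q_ke_k+\ell_k$ with $\cos\Delta_k\le q_k\le e^{R^2\Delta_k/2}$. The kernel in (3) is nonnegative and has mass $1-\cos\Delta_k\le\Delta_k^2/2$. Thus $|e_B|\lesssim(1+|z|)S_\lambda$.

For $z\ge z_0$, induction gives $e_k\ge1-\prod_{l<k}\cos\Delta_l$. Since $S_\lambda\le\pi^2/4$,
$$e_B\ge1-\prod_k\cos\Delta_k\ge1-e^{-S_\lambda/2}\ge S_\lambda/4 .$$
Hence $\|e_B\|_{L^2}\asymp S_\lambda$.

The exact and numerical maps are both nondecreasing in $z$. The shared-seed coupling is therefore optimal, and the one-dimensional $W_2$ error equals $\lambda\|e_B\|_{L^2}$. Squared $W_2$ adds over product measures, and coordinate $i$ has variance $\asymp\lambda_i^2$. This proves the two error estimates.

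By (4), $\mathbb E|g|\gtrsim1$ and $\mathbb Eg^2\lesssim1$. Jensen's inequality gives
$$\sum_ib_{\lambda_i}^2(\mathbb E|g_i|)^2\le a_1^2\le a_2^2=\sum_ib_{\lambda_i}^2\,\mathbb Eg_i^2,$$
which proves the profile estimate. If $U=0$, then $f=0$, and the last claim follows from (2) and the bounds above. ∎

For $s>0$, define the window $I_s=\{t:s<\sigma(t)<2s\}$. Its length is $|I_s|\asymp\min(s,1/s)$.

**Lemma 8.**

*(a) On the quantile grid of $\rho$, $S_\lambda\le B^{-1}\int_0^1\dot\theta_\lambda^2/\rho\,dt$.*

*(b) Every grid has $S_\lambda\ge\pi^2/(4B)$.*

*(c) If $s\le\lambda\le2s$ and $I_s$ contains $\nu$ grid points, then $S_\lambda\gtrsim1/(\nu+1)$. On a quantile grid, $\nu\le B\rho(I_s)+1$.*

*Proof.* For (a), apply Cauchy–Schwarz on each cell. For (b), apply it to $\sum_k\Delta_k=\pi/2$.

For (c), put $x=\lambda/(2s)\in[1/2,1]$. Across $I_s$ the angle changes by
$$\arctan 2x-\arctan x=\arctan\frac{x}{1+2x^2}\ge\arctan\frac13 .$$
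At most $\nu+1$ cells meet $I_s$, so Cauchy–Schwarz applies again. The bound on $\nu$ holds because each cell has mass $1/B$. ∎

We record two consequences. By Lemmas 7 and 8(b),
$$\mathrm{Opt}_B\gtrsim B^{-1}\Big(\sum_i\lambda_i^2\Big)^{1/2},\qquad \mathrm{Opt}_B^{\rm w}\gtrsim B^{-1}\sqrt d. \tag{5}$$
Next, give each distinct scale $\lambda$ a weight $p_\lambda>0$, with total weight $1$, and take $\rho=\frac2\pi\sum_\lambda p_\lambda\dot\theta_\lambda$. Lemma 8(a) gives a grid with
$$S_\lambda\le\frac{\pi^2}{4Bp_\lambda}\quad\text{for every scale }\lambda. \tag{6}$$

### B.2 Principle I: Invariance and Exactness

**Proof of Proposition 1.** Since $\dot\tau=c/n^2$, the trajectories of $u^c$ are $x^c(t)=n(t)\,x(\tau(t))$. Differentiating twice gives $\ddot x^c=c^2n^{-3}\ddot x(\tau)$. Therefore
$$\bar a^c(t)^\gamma\,dt=c^{2\gamma-1}\,n^{2-3\gamma}\,\bar a(\tau)^\gamma\,d\tau .$$
The grids correspond for every $B$ exactly when the normalized measures agree. This happens exactly when $n^{2-3\gamma}$ is constant, that is, when $\gamma=2/3$.

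On corresponding grids, $\tau_{k+1}-\tau_k=c(t_{k+1}-t_k)/(n_kn_{k+1})$. Substituting this into the Euler update shows inductively that $x_k^c=n_kx_k$. Finally, $n_B=c$. ∎

**Proof of Proposition 2.** By Lemma 7 and the monotone coupling, $\mathrm{Err}=\lambda\sqrt d\,(1-\prod_k\cos\Delta_k)$. Concavity of $\log\cos$ shows that equal angles minimize this expression. Here $\bar a\propto b_\lambda$, so by (1) the exponent $2/3$ produces equal angles.

For general $\gamma$, put $a=3\gamma-2$ and $\theta_*=\arctan(1/\lambda)$. Since $1/\varphi=\cos\theta+\lambda^{-1}\sin\theta$, the step density in the variable $\theta$ is proportional to $\cos^a(\theta-\theta_*)$. As $B\to\infty$, we have $1-\prod_k\cos\Delta_k\sim S_\lambda/2$, and $BS_\lambda$ is a convergent Riemann sum. Hence
$$r_\gamma(\lambda)=\frac4{\pi^2}\int_0^{\pi/2}\cos^a(\theta-\theta_*)\,d\theta\int_0^{\pi/2}\cos^{-a}(\theta-\theta_*)\,d\theta .$$
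By Cauchy–Schwarz this exceeds $1$ unless $a=0$.

As $\lambda\to0$, the two integrals tend to $\int_0^{\pi/2}\cos^{\pm a}\theta\,d\theta$. Their product is infinite if $|a|\ge1$. Otherwise the beta integral and the reflection formula evaluate it as $\frac{\pi}{2a}\tan\frac{\pi a}2$. ∎

### B.3 Principle II: The Minimax Theorem

**Upper bounds in Theorem 3.** We have $\varphi_\lambda\asymp1-t+\lambda$ for $\lambda\le1$, and $\varphi_\lambda\asymp1+\lambda t$ for $\lambda\ge1$. For $1/3<\gamma<1$, both $3\gamma$ and $4-3\gamma$ exceed $1$, and integration gives
$$\int_0^1b_\lambda^\gamma\,dt\asymp\lambda^\gamma q(\lambda),\qquad \int_0^1\frac{\dot\theta_\lambda^2}{b_\lambda^\gamma}\,dt\asymp\frac1{\lambda^\gamma q(\lambda)},\qquad q(\lambda)=\begin{cases}\lambda^{1-2\gamma},&\lambda\le1,\\ \lambda^{\gamma-1},&\lambda\ge1.\end{cases}$$

Let $s_j=2^j$ and $c_j=\sqrt{m_j}\,s_j$. Within an octave, $b_\lambda\asymp b_{s_j}$ and $\dot\theta_\lambda\asymp\dot\theta_{s_j}$. By Lemma 7, for each $j$,
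$$m_j^{\gamma/2}b_{s_j}^\gamma\lesssim\bar a^\gamma\lesssim\sum_lm_l^{\gamma/2}b_{s_l}^\gamma. \tag{7}$$
Thus $\int\bar a^\gamma\lesssim N:=\sum_jc_j^\gamma q(s_j)$. For a scale in octave $j$, Lemma 8(a) gives $BS_\lambda\lesssim N/(c_j^\gamma q(s_j))$. Lemma 7 then yields
$$B^2\,\mathrm{Err}^2\lesssim N^2H,\qquad H:=\sum_j\frac{c_j^{2-2\gamma}}{q(s_j)^2}. \tag{8}$$

Put $T=\sum_i\lambda_i^2$ and $s_*=\sqrt{T/d}$. Then $c_j\le\min(\sqrt d\,s_j,\sqrt T)$, and every occupied octave has $s_j\le\sqrt T$.

*The case $1/2<\gamma<1$.* The function $s^\gamma q(s)$ increases, and $q(s)$ decreases, at least as fast as a fixed power. Splitting $N$ at $s_*$ and summing geometric series gives
$$N\lesssim T^{\gamma/2}q(s_*),\qquad H\lesssim T^{1-\gamma}q(\sqrt T)^{-2}.$$
By (5) and (8),
$$\frac{\mathrm{Err}}{\mathrm{Opt}_B}\lesssim\frac{q(s_*)}{q(\sqrt T)}\le(\sqrt d)^{\max(2\gamma-1,\,1-\gamma)} .$$

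*The case $\gamma=1/2$, with all scales at most $1$.* Now $q(s_j)=1$. Octaves below $s_*$ contribute $O(T^{1/4})$ to $N$ and $O(\sqrt T)$ to $H$. There are $O(\log d)$ other occupied octaves, and $\sum_jc_j^2\le T$. Hölder's inequality gives $N\lesssim T^{1/4}\log^{3/4}d$ and $H\lesssim\sqrt{T\log d}$. Hence
$$\mathrm{Err}\lesssim(\log d)\,\mathrm{Opt}_B. \tag{9}$$

*The case $\gamma=1/2$, with $\Lambda=\max_i\lambda_i>1$.* Here
$$N=\sum_jm_j^{1/4}\min(1,\sqrt{s_j})\lesssim\min\big(d,\ d^{1/4}\log 2\Lambda\big),\qquad H=\sum_jc_j\max(1,s_j)\lesssim\sqrt d+T .$$
So $N^2H\lesssim d\log^2(2\Lambda)+d^2T\lesssim d^2T$, and the ratio is $O(d)$.

**Lower bounds in Theorem 3.** We use Gaussians with two scales.

**Lemma 9.** *Let $n=d-1$. Let $\mu$ be a centered Gaussian with one scale $\Lambda$ and $n$ scales $\lambda$, where $\Lambda\ge n^{1/4}\lambda$. There are universal constants $0<c_1\le1\le C_1$ with the following property. Set*
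$$D=\frac\lambda\Lambda\,\frac{F(c_1\sqrt n/\lambda)}{F(C_1/\Lambda)}\ \ \text{if }\Lambda\le1,\qquad D=\frac\Lambda\lambda\,\frac{F(c_1\sqrt n\,\lambda^2)}{F(C_1\Lambda^2)}\ \ \text{if }\lambda\ge1 .$$
*Then, with universal constants and for either profile $a_1$ or $a_2$,*
$$\liminf_{B\to\infty}B\,W_1(\mu_{\mathcal T_B^F},\mu)\gtrsim\Lambda D,\qquad B\,\mathrm{Opt}_B\lesssim\Lambda+\sqrt n\,\lambda .$$

*Proof.* The bound on $\mathrm{Opt}_B$ follows from (6) with equal weights.

By Lemma 7, the profile is $\asymp b_\Lambda+\sqrt n\,b_\lambda$. We evaluate it using (1) and $\sqrt n\lambda^2\le\Lambda^2$.

- If $\Lambda\le1$, it is at most $C_1/\Lambda$ on $I_\Lambda$ and at least $c_1\sqrt n/\lambda$ on $I_\lambda$. Also $|I_\lambda|/|I_\Lambda|\asymp\lambda/\Lambda$.
- If $\lambda\ge1$, it is at most $C_1\Lambda^2$ on $I_\Lambda$ and at least $c_1\sqrt n\lambda^2$ on $I_\lambda$. Also $|I_\lambda|/|I_\Lambda|\asymp\Lambda/\lambda$.

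In both cases, monotonicity of $F$ gives $\rho(I_\Lambda)\le\rho(I_\Lambda)/\rho(I_\lambda)\lesssim1/D$. Project onto the coordinate of scale $\Lambda$. Lemmas 7 and 8(c) give
$$W_1\gtrsim\Lambda S_\Lambda\gtrsim\frac{\Lambda}{B\rho(I_\Lambda)+2},$$
and the claim follows. ∎

*Proof of part (a).* Every ratio is at least $1$, so we may assume $n\ge(C_1/c_1)^2$. Fix $h_0\ge\max(C_1,\sqrt n)$, and let $h_1=\sqrt n\,h_0$ and $h_2=nh_0$. Apply Lemma 9 to three targets.

The first has $\Lambda=C_1/h_0$ and $\lambda=c_1\sqrt n/h_2$. For it,
$$D_*\asymp n^{-1/2}\,F(h_2)/F(h_0).$$
The other two, indexed by $i\in\{0,1\}$, have $\Lambda^2=h_{i+1}/C_1$ and $\lambda^2=h_i/(c_1\sqrt n)$. For them,
$$D_i\asymp n^{1/2}\,F(h_i)/F(h_{i+1}).$$
All three satisfy the hypotheses of the lemma and have $\Lambda\asymp\sqrt n\,\lambda$. Each therefore gives $\mathrm{Ratio}(F)\gtrsim D$. The values of $F$ cancel in the product:
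$$D_*D_0D_1\asymp n^{1/2}.$$
One of the three factors is thus $\gtrsim n^{1/6}$. ∎

*Proof of the lower bounds in part (b).* For $F(a)=a^\gamma$, the same targets give $D_*\asymp n^{\gamma-1/2}$ and $D_0\asymp n^{(1-\gamma)/2}$. These match the upper bounds for $1/2<\gamma<1$.

For $\gamma<1/2$, take $\lambda=1$ and $\Lambda\to\infty$ in Lemma 9. Then $D\gtrsim\Lambda^{1-2\gamma}\to\infty$. For $\gamma\ge1$, use Proposition 2.

For $\gamma=1/2$, the choice $\lambda=1$, $\Lambda=\sqrt n$ gives the loss $d^{1/4}$ stated after the theorem. To obtain $d$, take the Gaussian with scales $\lambda_i=2^i$ for $1\le i\le d$. The windows $I_{\lambda_i}$ are disjoint. On the $i$th window $\bar a\gtrsim\lambda_i^2$, so $\int\bar a^{1/2}\gtrsim d$. On the last window $\bar a\lesssim\lambda_d^2$, so $\rho(I_{\lambda_d})\lesssim1/d$.

Lemmas 7 and 8(c) give $\mathrm{Err}\gtrsim d\lambda_d/B$ for $B\ge d$. On the other hand, (6) with $p_\lambda\propto\sqrt\lambda$ gives $\mathrm{Opt}_B\lesssim\lambda_d/B$. ∎

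### B.4 Principle II: Dependent Coordinates

We use two standard facts.

- **Brascamp–Lieb inequality [19].** If a probability density is $\chi^{-1}$-strongly log-concave, then $\mathrm{Var}(h)\le\chi\,\mathbb E\|\nabla h\|^2$.
- **Gaussian divergence bound.** Let $w$ be a smooth bounded vector field with bounded gradient. Two integrations by parts give
$$\mathbb E\big(Z\cdot w(Z)-\operatorname{div}w(Z)\big)^2=\mathbb E\|w\|^2+\mathbb E\operatorname{tr}\big((\nabla w)^2\big)\le\mathbb E\|w\|^2+\mathbb E\|\nabla w\|_F^2 .$$

**Proof of Theorem 4.** Use the angle coordinates with $\lambda=L$. For $0<t<1$, put $y=x/t$, which has the law of $Y=X+\sigma Z$. Let $\varepsilon$ and $\Gamma$ be the conditional mean and covariance of $Z$ given $Y=y$. This conditional law is $\chi^{-1}$-strongly log-concave, with
$$\chi=\frac{L^2}{L^2+\sigma^2}=\sin^2\theta .$$
In particular $0\preceq\Gamma\preceq\chi I$.

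*Step 1: Euler steps do not expand distances.* A step to noise level $\sigma'<\sigma$ maps $y$ to $\hat X+\sigma'\varepsilon$. Since $\nabla_y\hat X=\Gamma$ and $y=\hat X+\sigma\varepsilon$, its Jacobian is $\Gamma+(\sigma'/\sigma)(I-\Gamma)$. The norm of this matrix is at most $(L^2+\sigma\sigma')/(L^2+\sigma^2)$.

In the coordinate $\xi=y/\sqrt{L^2+\sigma^2}$, this bound becomes $\cos\Delta_k\le1$. The first step needs no such bound, because $e_0=0$. Hence
$$W_p(\mu_{\mathcal T},\mu)\le L\sum_k\|\ell_k\|_{L^p}. \tag{10}$$

*Step 2: A bound on the acceleration.* Trajectories satisfy $dy/d\sigma=\varepsilon$. Along a trajectory, the log-likelihood $-\|y-X\|^2/(2\sigma^2)$ has $\sigma$-derivative $(\|Z\|^2-Z\cdot\varepsilon)/\sigma$, where $Z=(y-X)/\sigma$. Differentiating $y=\hat X+\sigma\varepsilon$ therefore gives
$$\sigma\frac{d^2y}{d\sigma^2}=-\frac{d\hat X}{d\sigma}=\Gamma\varepsilon+\mathbb E\big[\bar Z\|\bar Z\|^2\mid Y=y\big],\qquad\bar Z=Z-\varepsilon. \tag{11}$$

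Let $K_{ijk}=\mathbb E[\bar Z_i\bar Z_j\bar Z_k\mid Y]$, and let $K_i$ be the matrix obtained by fixing $i$. Cauchy–Schwarz and Brascamp–Lieb give
$$\|K_i\|_F^2=\mathbb E[\bar Z_i\,\bar Z^\top K_i\bar Z\mid Y]\le2\chi\sqrt{\Gamma_{ii}}\,\|K_i\|_F .$$
Thus $\|K\|_F^2\le4\chi^2\operatorname{tr}\Gamma$.

For fixed $X$, the matrix $\Gamma(X+\sigma z)$ has derivatives $\partial_{z_k}\Gamma_{ij}=-K_{ijk}$. Coordinate $i$ of (11) is therefore the conditional expectation, given $Y$, of the Gaussian divergence of row $i$ of $\Gamma$. Jensen's inequality and the divergence bound yield
$$\sigma^2\,\mathbb E\Big\|\frac{d^2y}{d\sigma^2}\Big\|^2\le\mathbb E\|\Gamma\|_F^2+\mathbb E\|K\|_F^2\le5\chi\,\mathbb E\operatorname{tr}\Gamma .$$

We have $\mathbb E\operatorname{tr}\Gamma\le d\chi$. Also $\sigma^2\Gamma=\mathrm{Cov}(X\mid Y)$, so $\mathbb E\operatorname{tr}\Gamma\le T/\sigma^2$. Set $\omega=\sqrt T/L\le\sqrt d$ and $\mathcal G(\theta)=\|g(\theta)\|_{L^p}$. Using $\ddot x=t^{-3}\,d^2y/d\sigma^2=b_Lg$, we obtain
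$$\mathcal G(\theta)\le\sqrt5\,\min\Big(\frac{\sqrt d}{\cos\theta},\ \frac{\omega}{\cos^2\theta}\Big). \tag{12}$$

The trajectories converge in $L^2$ as $t\to1$, since $\|\dot x\|_{L^2}\le\|X-Z\|_{L^2}$. By (12), the integrand in (3) is bounded in $L^p$. So (3) also holds on the last cell, by passing to the limit.

*Step 3: Summation.* By (1), every cell has mass $N/B$ under $\mathcal G^{2/3}d\theta$, where $N=\int_0^{\pi/2}\mathcal G^{2/3}d\theta$. Splitting this integral at $\cos\theta=\omega/\sqrt d$ and using (12) gives $N\lesssim d^{1/6}\omega^{1/3}$.

The envelope $\bar{\mathcal G}=\sqrt5\,\omega/\cos^2\theta$ is increasing. For $\theta$ in cell $k$, this implies
$$\sin(\theta_{k+1}-\theta)\,\mathcal G(\theta)\le\mathcal G(\theta)^{2/3}\int_{\theta_k}^{\theta_{k+1}}\bar{\mathcal G}^{1/3}.$$
Integrating over the cell and summing over $k$ gives
$$\sum_k\|\ell_k\|_{L^p}\le\frac NB\int_0^{\pi/2}\bar{\mathcal G}^{1/3}\,d\theta\lesssim\frac{d^{1/6}\omega^{2/3}}B .$$
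Together with (10), this is the stated bound.

For sharpness, the three Gaussians used for Theorem 3(a) have $L=\Lambda$ and $T\asymp\Lambda^2$. For any $F$, Lemma 9 gives $\liminf_BB\,W_1\gtrsim d^{1/6}\Lambda\asymp d^{1/6}(TL)^{1/3}$ on one of them. ∎

### B.5 Principle III: Instance Optimality

**Proof of Theorem 5.** Let $\alpha=1$ for $\rho_+$ and $\alpha=0$ for $\rho_-$, and write $\mathrm{Err}_\alpha$ for the corresponding error. Put $\beta=(2\alpha-1)/3$. By (1),
$$b_\lambda^{2/3}\sigma^\beta\,dt=\lambda^{2\alpha/3}\cot^\beta\theta\,d\theta .$$
Since $|\beta|<1$, both $\cot^\beta\theta$ and $\tan^\beta\theta$ are integrable. Hence
$$\int_0^1b_\lambda^{2/3}\sigma^\beta\,dt\asymp\lambda^{2\alpha/3},\qquad\int_0^1\frac{\dot\theta_\lambda^2}{b_\lambda^{2/3}\sigma^\beta}\,dt\asymp\lambda^{-2\alpha/3}.$$

Let $v_j=m_js_j^{2\alpha}$ and $Q_\alpha=\sum_jv_j^{1/3}$, so that $Q_1=Q$. By (7) and Lemma 8(a), a scale in octave $j$ has $BS_\lambda\lesssim Q_\alpha/v_j^{1/3}$. Lemma 7 gives
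$$B^2\,\mathrm{Err}_\alpha^2\lesssim Q_\alpha^2\sum_jv_j^{1/3}=Q_\alpha^3 .$$

Now take any grid and any finite set $J$ of octaves. Let $\nu_j$ count the grid points in $I_{s_j}$. These windows are disjoint, so $\sum_j\nu_j\le B$. Lemma 7, Lemma 8(c) and Hölder's inequality give
$$\mathrm{Err}_\alpha^2\gtrsim\sum_{j\in J}\frac{v_j}{(\nu_j+1)^2}\ge\frac{\big(\sum_{j\in J}v_j^{1/3}\big)^3}{(B+|J|)^2}. \tag{13}$$
For $\alpha=0$, take $J$ to be the set of occupied octaves. This proves the whitened claim.

For $\alpha=1$, take $J=\{j:s_*\le s_j\le\sqrt T\}$, which has at most $1+\frac12\log_2d$ elements. The remaining octaves contribute $\lesssim(ds_*^2)^{1/3}=T^{1/3}$ to $Q$. By (5) and (13), $Q^{3/2}\lesssim(B+|J|)\,\mathrm{Opt}_B$. ∎

### B.6 Thin Targets

**Proof of Proposition 6.** The upper bound in (a) is (9).

For the lower bound in (a), take a Gaussian with one scale $1$ and $n=d-1$ scales $\lambda=n^{-1/2}$. Then $\bar a\asymp1$ on $I_1$ and $\bar a\asymp n$ on $I_\lambda$, so $\rho(I_\lambda)/\rho(I_1)\asymp n^{\gamma-1/2}$. One of the two windows therefore has mass $\lesssim n^{-|\gamma-1/2|}$.

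Each group of coordinates has total variance $1$. For large $B$, Lemmas 7 and 8(c) give $\mathrm{Err}\gtrsim n^{|\gamma-1/2|}/B$, whereas (6) gives $\mathrm{Opt}_B\lesssim1/B$.

For the lower bound in (b), take $d=2$ with scales $1$ and $\lambda=\lambda_{\min}$. Now $\rho(I_\lambda)/\rho(I_1)\asymp\lambda^{1-\gamma}$, and the same argument applies to the whitened error.

For the upper bound in (b), let $\ell=\log(2/\lambda_{\min})$. For $\lambda_{\min}\le\lambda\le1$, we have $\int b_\lambda\asymp1$ and $\int\dot\theta_\lambda^2/b_\lambda=\int\varphi_\lambda^{-1}\lesssim\ell$. At most $O(\ell)$ octaves are occupied, so
$$\int\bar a\lesssim\sum_j\sqrt{m_j}\lesssim\sqrt{\ell d}.$$
Lemma 8(a) gives $BS_\lambda\lesssim\ell\sqrt{\ell d/m_j}$ in octave $j$. Summing squares yields $\mathrm{Err}^{\rm w}\lesssim\ell^2\sqrt d/B$, and (5) completes the proof. ∎
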